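# The Worst-Case Leakage of Data Mixing: Privacy Proofs and Attacks That Match up to One Logarithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xiao, Suh and Devadas proved PAC Privacy bounds for learnable obfuscation built from matrix masking, data mixing and permutation. Their bounds need additive noise. We determine how much privacy mixing provides without it.

Let the secret be a random $n$-subset of a public pool of $2n$ records in $\mathbb R^d$, $d\ge2$. Release $m$ convex combinations, each of $k\le n$ independently drawn members, with independent uniform weights normalized to sum to one. For every pool, the mutual information between the secret and the release is $O(\Psi\log(2mn))$, where

$$\Psi=\min\Big\{n,\ \min_{j=0,1,2,\dots}\Big[d^{\,j}+\frac{nd}{k}\Big(1+\frac{mk^2}{n^2}\Big)^{1/(j+1)}\Big]\Big\}.$$

Conversely, some pool leaks $\Omega(\Psi)$ whenever $m\ge n/k$ and $n$ is large and polynomially bounded in $d$.

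In particular, let $n=d^\alpha$ and $k=d^\beta$, with $\alpha$ non-integer and $1<\beta\le\alpha$. Worst-case leakage then becomes linear in $n$ at $m=(n/k)^2(k/d)^{\lceil\alpha\rceil}$, up to logarithmic factors. Beyond this point, a polynomial-time attack recovers almost all memberships in a random sign pool. For $\alpha>2$, an unbounded adversary does so even under a secret invertible mask.

**CCS CONCEPTS:** Security and privacy → Information-theoretic techniques.

**KEYWORDS:** learnable obfuscation; PAC Privacy; data mixing; membership inference; leverage scores; cumulants.

## 1 INTRODUCTION

Learnable obfuscation lets an untrusted server train directly on encoded records. Xiao, Suh and Devadas [1] formalized the notion and studied the encoding $\Pi MXW+B$. Here $X$ holds the private records, $W$ is a secret mask, $M$ forms random convex combinations of rows, $\Pi$ permutes the result, and $B$ is Gaussian noise. They showed that obfuscation reduces the noise needed for PAC Privacy [2], and noted that their analysis gives no meaningful guarantee for noise-free proposals.

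That analysis leaves one source of privacy unused. Its bounds on the whole dataset [1, Theorem 4] remain valid if $M$ is disclosed, so they gain nothing from the adversary's uncertainty about which records were mixed, and with what weights. The difficulty is that this uncertainty does not hide any statistic permanently. With enough mixtures, the adversary can estimate every moment of the private data.

We ask three questions: a) can mixing alone protect an arbitrary pool, b) how does its leakage grow with the number of mixtures, and c) can a secret mask change the answer? Our contributions are as follows.

(1) We bound the leakage of noise-free mixing with independent draws and random weights (Theorem 3). The pool is arbitrary: we assume no norm bound, no conditioning and no preprocessing.

(2) We show that this bound cannot be improved by more than a logarithmic factor, provided half the pool is sampled, $m\ge n/k$, and $n$ is large and polynomially bounded in $d$ (Theorem 1). The main tool is a membership attack based on higher cumulants (Theorem 2).

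(3) For equal weights with Gaussian noise on unit-ball pools, we find the order of the noise needed for polynomially many mixtures beyond the threshold. It grows as $m^{1/(2\lceil\alpha\rceil)}$, where composition gives $m^{1/2}$ (Corollary 2).

(4) We show that the lower bound survives any secret invertible mask once $\Psi$ and $m$ exceed large constant multiples of $d^2$ and $(n/k)^2$, respectively (Theorem 5).

The guarantees control total leakage and average membership inference. They do not protect every individual, and Section 4 shows that some records must be left exposed.

## 2 PRELIMINARIES AND RELATED WORKS

### 2.1 PAC Privacy

As in [1], a pool $u_1,\dots,u_N\in\mathbb R^d$ is public, and its entries may repeat. The secret $S\subset[N]$ is a uniformly random $n$-subset, with $n<N$ and $q=n/N$. PAC Privacy bounds the advantage of any inference from a release $Y$ in terms of $\mathsf{MI}(S;Y)$ [2].

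Logarithms are natural, $\mathsf H$ is entropy, and $h$ is binary entropy. Since $Nh(q)-\log(N+1)\le\mathsf H(S)\le Nh(q)$, subadditivity gives, for every $V\subseteq[N]$,

$$\mathsf H(S\cap V)\ge \mathsf H(S\cap V\mid S\setminus V)\ge |V|h(q)-\log(N+1).\tag{1}$$

It also gives $\sum_i\mathsf{MI}(\mathbf 1_{i\in S};Y)\le \mathsf{MI}(S;Y)+\log(N+1)$. For $N=2n$, Pinsker's inequality then bounds the success probability of any membership attack, averaged over the pool, by

$$\frac12+\sqrt{\frac{\mathsf{MI}(S;Y)+\log(N+1)}{2N}}.\tag{2}$$

### 2.2 Known Tools

We use the following published results.

**(T1) Reweighting** [3, Lemma 1]. For any $a_1,\dots,a_N\in\mathbb R^p$ and $\epsilon>0$, there are $\rho_i\in[0,1]$, at most $p/\epsilon$ of them different from $1$, such that $\Sigma=\sum_i\rho_ia_ia_i^T$ satisfies $\rho_ia_i^T\Sigma^+a_i\le\epsilon$ for all $i$. Here $\Sigma^+$ is the pseudoinverse.

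**(T2) Matrix Chernoff** [4, 5]. Consider a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $\epsilon$. If its mean is $\succeq\mu I$, then it is $\succeq(\mu/2)I$ except with probability $pe^{-\mu/(8\epsilon)}$. The same holds for uniform sampling without replacement from a finite family.

**(T3) Hypercontractivity** [6]. Under the standard Gaussian measure, the Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ is a contraction from $L^2$ to $L^4$.

**(T4) Transport inequality** [7]. If $Q$ has density $e^{-f}$ with $\nabla^2f\succeq cI$, $c>0$, then $\mathcal W_2^2(P,Q)\le(2/c)\mathcal D_{KL}(P\|Q)$. Here $\mathcal W_2$ is the quadratic Wasserstein distance.

**(T5) Uniform convergence** [8, 9]. A family of sets defined by one polynomial inequality, of degree at most $g$ in $p$ real parameters, has VC dimension $O(p\log 2g)$. For a family of VC dimension $v$ and $b$ i.i.d. points, the expected largest deviation of a set's count from its mean is $O(\sqrt{vb})$.

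## 3 DATA MIXING

### 3.1 A Construction

Throughout, $1\le k\le n$.

> **Algorithm 1: Data Mixing**
>
> **Input:** the pool, the secret $S$, integers $m,k$, and a noise level $\sigma\ge0$.
>
> Independently for $t=1,\dots,m$:
> 1. Draw $i_{t,1},\dots,i_{t,k}$ independently and uniformly from $S$.
> 2. Draw $\lambda_{t,a}$ independently and uniformly from $[0,1]$ (*random weights*), or set $\lambda_{t,a}=1$ (*equal weights*). Put $w_{t,a}=\lambda_{t,a}/\sum_{a'}\lambda_{t,a'}$.
> 3. Set $y_t=\sum_aw_{t,a}u_{i_{t,a}}+\sigma Z_t$, where $Z_t\sim\mathcal N(0,I_d)$.
>
> **Output:** the matrix $Y$ with rows $y_1,\dots,y_m$.

Normalized uniform weights come from InstaHide [10], and equal weights are used in [1]. We write

$$x=\frac{mk^2}{n^2},\qquad \Psi=\min\Big\{n,\ \min_{j\ge0}\Big[d^{\,j}+\frac{nd}{k}(1+x)^{1/(j+1)}\Big]\Big\},$$

where $j$ ranges over integers.

### 3.2 Relation to Learnable Obfuscation

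Algorithm 1 specifies one distribution for the mixing matrix in [1, Algorithm 1]. It draws with replacement and ignores classes, whereas the experiments in [1] stratify by class.

Our noise-free upper bound extends to the full encoding with this mixing matrix. Condition on the key, and regard each masked feature together with its encoded label as one record. The dimension $d$ is then the masked dimension plus the number of classes. Permutation and added noise are post-processing. The same reasoning covers any keyed nonlinear map applied to each record before mixing.

Our attacks do not use labels. A random permutation does not affect them, because the rows are i.i.d. given $S$. Secret masks are treated in Section 6.

## 4 BARRIER TO DATA MIXING

### 4.1 Intuition

Averaging $k$ records and rescaling to unit variance shrinks a cumulant of order $\ell$ by about $k^{1-\ell/2}$. One record with $\pm1$ coordinates changes each of about $d^\ell$ such cumulants by $1/n$. Its squared signal-to-noise ratio in $m$ mixtures is therefore about $mk^{2-\ell}d^\ell/n^2$.

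The other unknown members hide this signal unless $d^\ell$ exceeds their number. The adversary should thus use the lowest order at which this happens.

### 4.2 Impossibility Result

**Theorem 1 (Lower Bound).** *For every integer $J\ge1$ there are $c,n_0>0$ with the following property. Let $N=2n$, $n_0\le n\le d^J$ and $m\ge n/k$. For random weights and $\sigma=0$, some pool in $\mathbb R^d$ satisfies*

$$\mathsf{MI}(S;Y)\ge c\,\Psi.$$

The proof is in Appendix B. Its main case uses a *sign pool of size $b$*: the records in a fixed *active set* $A$, $|A|=b\ge1$, are independent and uniform in $\{\pm1\}^d$, and all other records are zero.

**Theorem 2 (Cumulant Attack).** *Fix $\ell\ge1$, and let $N=2n$ and $d,m\ge\ell$. Consider a sign pool of size $b$, either choice of weights, and any $\sigma\ge0$. There is a score $T(u)$, computed from $Y$ and $u$ in $O_\ell(md^\ell)$ arithmetic operations, such that for every $i\in A$,*

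$$\mathbb E\big(T(u_i)-\mathbf 1_{i\in S}\big)^2\le\Delta:=C_\ell\Big[\frac b{d^\ell}+\frac1n+\frac1x\Big(1+\frac{kb}{nd}+\frac{k^2\sigma^2}{d}\Big)^{\ell}\Big].\tag{3}$$

*Also $\mathbb E\,T(u)^2\le\Delta$ for a fresh uniform sign vector $u$. The expectations include the choice of the pool.*

The proof is in Appendix A. Declaring membership when $T\ge1/2$ errs with probability at most $4\Delta$.

### 4.3 Implications

Under the hypotheses of Theorem 1, order $\min\{n,nd/k\}$ records can be exposed even when each member is used about once. Worst-case leakage $o(n)$ from mixing alone therefore requires $k/d\to\infty$. The experiments in [1], with $k\le15$ and $d=500$, are far from that regime.

## 5 DATA PAC PRIVACY OF MIXING

### 5.1 Privacy without Noise

**Theorem 3 (Upper Bound for Every Pool).** *There is an absolute constant $C$ such that, for random weights, $\sigma=0$, every pool in $\mathbb R^d$, every $m\ge1$ and every integer $j\ge0$,*

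$$\mathsf{MI}(S;Y)\le C\log(mN)\Big[\binom{d+1+j}{j}+\frac{nd}{k}\log\Big(\frac{eN}{n}\Big)(1+x)^{1/(j+1)}\Big].\tag{4}$$

The proof is in Appendix D and has three steps. We first concede the memberships of a small set of high-leverage records. We then split the others into two groups, so that the random weights on each group supply Gaussian noise for the other. Finally, we concede the moments of degree at most $j$ and bound what the higher moments reveal.

For $d\ge2$ we have $\binom{d+1+j}{j}\le3d^j$. Under the hypotheses of Theorem 1, the two bounds combine to give

$$c_J\,\Psi\ \le\ \sup_{\text{pools}}\mathsf{MI}(S;Y)\ \le\ C\,\Psi\log(mN).$$

**Corollary 1 (Number of Safe Mixtures).** *Fix a non-integer $\alpha>1$ and $1<\beta\le\alpha$. Let $d\to\infty$, $n=\lfloor d^\alpha\rfloor$, $k=\lfloor d^\beta\rfloor$, $N=2n$, $\ell=\lceil\alpha\rceil$, and*

$$m^*=(n/k)^2(k/d)^{\ell}.$$

*For random weights and $\sigma=0$:*

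*(a) If $m\le m^*/\log^{\ell+1}n$, every pool has $\mathsf{MI}(S;Y)=o(n)$, and average membership success is at most $1/2+o(1)$.*

*(b) If $m/m^*\to\infty$, a polynomial-time attack has average membership success $1-o(1)$ on the sign pool of size $N$.*

*Proof.* For (a), take $j=\ell-1$ in (4), note that $(nd/k)x^{1/\ell}=n(m/m^*)^{1/\ell}$, and apply (2). For (b), (3) gives $\Delta=O(n/d^\ell+1/n+m^*/m)$. ∎

For example, let $n=d^{5.5}$ and $k=d^4$. Ignoring logarithms, the terms $j=0$ and $j=1$ certify $d^6$ and $d^9$ mixtures. The true threshold is $d^{21}$.

### 5.2 Noise Needed for Equal Weights

**Theorem 4.** *For equal weights, $\|u_i\|\le1$, $k\sigma\ge3$ and every integer $j\ge0$,*

$$\mathsf{MI}(S;Y)\le\binom{d+j}{j}\log(9km)+\frac{9nx}{(j+1)!}\Big(\frac{6}{k^2\sigma^2}\Big)^{j+1}.$$

The proof is in Appendix C.

**Corollary 2.** *Use equal weights and the parameters of Corollary 1, with $m/m^*\to\infty$ and $m\le n^{O(1)}$. Put $\sigma^*=x^{1/(2\ell)}/k$. If $\sigma/\sigma^*\to\infty$, every pool in the unit ball has leakage $o(n)$. If $\sigma/\sigma^*\to0$, some such pool admits average membership success $1-o(1)$.*

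*Proof.* Apply Theorem 4 with $j=\ell-1$. For the converse, scale the sign pool of size $N$ by $d^{-1/2}$. The last term of (3) becomes $(1+2k/d+k^2\sigma^2)^\ell/x=o(1)$. ∎

### 5.3 What Remains Learnable

**Proposition 1.** *Let the pool lie in $[-1,1]^d$, and let $\sigma=0$, $j\ge2$ and $m>j$. The average over $S$ of any monomial of degree at most $j$ can be estimated from $Y$ with mean squared error at most $C_jk^{j-2}/m$.*

The proof is in Appendix F. In Corollary 1 with $\alpha>2$, take $j=\ell-1$ and $m=nk^{j-2}$. Then $m/m^*=d^\ell/(nk)$ is polynomially small. The release has leakage $o(n)$, yet it gives each moment of degree below $\ell$ with root mean squared error $O(n^{-1/2})$. This statement concerns moments only. We do not claim the distribution-free learnability of [1, Definition 5].

## 6 LIMITS OF A SECRET MASK

**Theorem 5.** *Let $W$ be an invertible $d\times d$ matrix with any distribution, independent of everything else. In the setting of Theorem 2, an unbounded adversary who sees only $YW$ and the pool can classify the active records with expected error rate*

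$$O_\ell\big(\sqrt\Delta+d/\sqrt b\big).$$

*Consequently, Theorem 1 holds for $\mathsf{MI}(S;YW)$ if also $x\ge C_J$ and $\Psi\ge C_Jd^2$. For $\alpha>2$, Corollary 1(b) holds for $YW$, apart from its running time.*

The proof is in Appendix E. The adversary tries every candidate key and keeps one under which the most records look like members. A key has only $d^2$ parameters, too few to make many non-members pass the test.

## 7 ADDITIONAL RELATED WORK

**Attacks on Mixing:** Carlini et al. [11] broke InstaHide, where $k$ is much smaller than $d$. They also proved barriers to indistinguishability for instance encodings, and [1] proves a barrier with secret keys. Neither result gives the leakage of a random subset as a function of $m$. Our score extends the inner-product tracing attacks on means [12, 13] to cumulants estimated from mixtures.

**Differential Privacy:** Guarantees for sparse mixing [14, 15] use additive noise. Composition of subsampled Gaussian mechanisms [16] calls for $\sigma$ of order $\sqrt x/k$ when $x$ is large, which corresponds to $j=0$ in Theorem 4. These guarantees also cover an adversary who knows all other records. Our saving relies on the random secret of PAC Privacy.

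**Gaussian Sketches:** Dense Gaussian mixing is differentially private without noise under norm and singular-value assumptions [17]. Without noise, the refined bound of Lev et al. [18] has privacy parameter at best of order $m(d/n)^2$, which matches the threshold from our term $j=1$. The law of a Gaussian sketch depends only on $X^TX$, so the higher steps of $\Psi$ do not arise there. We know of no earlier matching bounds for the leakage of convex mixing over arbitrary pools.

**Techniques:** It is known that matching moments brings Gaussian-smoothed distributions close in $\chi^2$ divergence [19] and Wasserstein distance [20]. Bounding mutual information through a cover is also standard [21]. Lemma 1 combines these ideas. The reweighting is due to Cohen et al. [3], and the decomposition of weights in Appendix D is a form of Nummelin splitting [22].

## 8 CONCLUSION

For independent draws and random weights, and in the range of Theorem 1, the worst-case leakage of noise-free mixing is $\Psi$ up to one logarithmic factor. We have not treated draws without replacement. Our lower bounds also leave open how much a secret mask helps when it reduces dimension, or when the conditions of Theorem 5 fail.

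## REFERENCES

[1] H. Xiao, G. E. Suh, S. Devadas. Formal privacy proof of data encoding: The possibility and impossibility of learnable obfuscation. CCS 2024.

[2] H. Xiao, S. Devadas. PAC Privacy: Automatic privacy measurement and control of data processing. CRYPTO 2023.

[3] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS 2015.

[4] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[5] J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. Adv. Adapt. Data Anal., 2011.

[6] E. Nelson. The free Markoff field. J. Funct. Anal., 1973.

[7] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal., 2000.

[8] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.

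[9] R. Vershynin. *High-Dimensional Probability*, Section 8.3. Cambridge, 2018.

[10] Y. Huang, Z. Song, K. Li, S. Arora. InstaHide: Instance-hiding schemes for private distributed learning. ICML 2020.

[11] N. Carlini et al. Is private learning possible with instance encoding? IEEE S&P 2021.

[12] S. Sankararaman, G. Obozinski, M. Jordan, E. Halperin. Genomic privacy and limits of individual detection in a pool. Nature Genetics, 2009.

[13] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

[14] K. Lee, H. Kim, K. Lee, C. Suh, K. Ramchandran. Synthesizing differentially private datasets using random mixing. ISIT 2019.

[15] E. Borgnia et al. DP-InstaHide. arXiv:2103.02079.

[16] Y.-X. Wang, B. Balle, S. Kasiviswanathan. Subsampled Rényi differential privacy and analytical moments accountant. AISTATS 2019.

[17] J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS 2012.

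[18] O. Lev et al. The Gaussian mixing mechanism: Rényi differential privacy via Gaussian sketches. arXiv:2505.24603.

[19] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist., 2020.

[20] H.-B. Chen, J. Niles-Weed. Asymptotics of smoothed Wasserstein distances. Potential Analysis, 2022.

[21] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. Ann. Statist., 1999.

[22] E. Nummelin. A splitting technique for Harris recurrent Markov chains. Z. Wahrsch. Verw. Gebiete, 1978.

## A PROOF OF THEOREM 2

Constants here depend only on $\ell$. For a vector $u$ and a set $I$ of coordinates, write $u_I=\prod_{c\in I}u_c$. Put

$$K=d+kb/n+k^2\sigma^2,\qquad D=\binom d\ell\ge(d/\ell)^\ell.$$

For one row, let $\Gamma=k\max_aw_a$. We have $\Gamma\le k$ always, and $\Gamma\le4$ when $\sum_a\lambda_a\ge k/4$. Hoeffding's inequality gives $\mathbb E\Gamma^r\le4^r+k^re^{-k/8}\le C_r$.

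**The estimator.** Fix the pool and $S$. Let $\mu_B$ and $\kappa_B$ be the joint moment and joint cumulant of the coordinates in $B$ of a uniformly random member. Put $\tilde y=ky/\sqrt K$ and $\tilde\kappa_B=kK^{-|B|/2}\kappa_B$.

Cumulants add over independent summands, and the noise contributes nothing on distinct coordinates. Apply the moment–cumulant formula given the weights, and then average:

$$\mathbb E\tilde y_I=\sum_\pi a_\pi\prod_{B\in\pi}\tilde\kappa_B,\qquad a_\pi=\mathbb E\prod_{B\in\pi}\Big(k^{|B|-1}\sum_aw_a^{|B|}\Big).$$

Here $\pi$ ranges over partitions of $I$. Each factor in $a_\pi$ lies between $1$ and $\Gamma^{|B|-1}$, so $1\le a_\pi\le C$. Solving for the one-block term and inducting on $|I|$ gives

$$\tilde\kappa_I=\sum_\pi c_\pi\prod_{B\in\pi}\mathbb E\tilde y_B,\qquad|c_\pi|\le C.\tag{5}$$

The $c_\pi$ depend only on the partition and the law of the weights. We identify partitions of an $\ell$-set with partitions of $[\ell]$ by ordering its elements.

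Form $\lfloor m/\ell\rfloor$ disjoint groups of $\ell$ rows. For a group $\tilde y^{(1)},\dots,\tilde y^{(\ell)}$ and $|I|=\ell$, define

$$F_I=\sum_{\pi=\{B_1,\dots,B_r\}}c_\pi\prod_{t=1}^r\tilde y^{(t)}_{B_t}.$$

Let $G_I$ be $nK^{\ell/2}/k$ times the average of $F_I$ over the groups. By (5), $G_I$ is unbiased for $n\kappa_I$. The score and its conditional mean are

$$T(u)=\frac1D\sum_{|I|=\ell}u_IG_I,\qquad\bar T(u)=\frac nD\sum_{|I|=\ell}u_I\kappa_I.$$

**Error of the conditional mean.** Now fix only $S$. Let $u$ be the tested vector, active or fresh, and let $e\in\{0,1\}$ indicate its membership. For the other active members $i$, the products $z_{i,c}=u_cu_{i,c}$ are independent uniform signs. We have

$$u_B\mu_B=(e+\xi_B)/n,\qquad\xi_B=\sum_i\prod_{c\in B}z_{i,c}.$$

Expand $\kappa_I=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mu_B$. The one-block partition contributes $e+D^{-1}\sum_I\xi_I$ to $\bar T$. By orthogonality, the second summand has second moment at most $b/D$.

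Take a partition with $r\ge2$ blocks and expand $\prod_B(e+\xi_B)$. Consider the term in which $g$ specified blocks, covering $f$ coordinates, contribute $\xi_B$.

For each $I$, this product has second moment at most $b^g$, since disjoint blocks give independent factors. Products covering different coordinate sets are orthogonal: negating a suitable column of $z$ negates exactly one of them. At most $d^{2\ell-f}$ pairs $(I,I')$ cover the same set. The contribution to $\bar T$ therefore has second moment at most $Cn^{2-2r}b^gd^{-f}$.

If $g=r$, then $f=\ell$ and this is at most $Cd^{-\ell}$, because $b\le2n$. If $g<r$, it is at most $C/n$. Hence

$$\mathbb E(\bar T-e)^2\le C(b/d^\ell+1/n).\tag{6}$$

**Sampling error.** Condition on $S$ and on the indices and weights of one group. Let $N_{t,i}$ count the draws of record $i$ in row $t$. Let $N_{t,*}$ be this count for the tested vector, with $N_{t,*}=0$ for a fresh one.

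The vectors $(u_c\tilde y_c^{(t)})_{t\le\ell}$ are independent across $c$. Their entries have absolute mean at most $\theta$ and second moment at most $v$, where

$$\theta=\max_t\frac{\Gamma_tN_{t,*}}{\sqrt K},\qquad v=1+\max_t\frac{\Gamma_t^2}{K}\sum_{i\in A}N_{t,i}^2.$$

Fix one partition in the definition of $F_I$ and square its contribution to $\sum_Iu_IF_I$. A pair with $|I\setminus I'|=g$ contributes at most $Cv^{\ell-g}\theta^{2g}$ in expectation, and there are at most $d^{\ell+g}$ such pairs. So the conditional second moment of $\sum_Iu_IF_I$ is at most $Cd^\ell(v+d\theta^2)^\ell$.

A joint factorial moment of total order $f$ of the counts in one row is at most $(k/n)^f$. Since $k\le n$, a monomial of degree at most $2\ell$ involving $g$ distinct counts has mean at most $C(k/n)^g$. Therefore

$$\mathbb EN_{t,*}^{2\ell}\le C,\qquad\mathbb E\Big(\sum_{i\in A}N_{t,i}^2\Big)^\ell\le C\sum_{g=1}^\ell(kb/n)^g\le CK^\ell.$$

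The weights are independent of the counts, and $d\le K$. Thus $\mathbb E(v+d\theta^2)^\ell\le C$. The groups are independent given the pool and $S$, so

$$\mathbb E(T-\bar T)^2\le\frac{C}{m}\cdot\frac{n^2K^\ell}{k^2}\cdot\frac{d^\ell}{D^2}\le\frac Cx\Big(\frac Kd\Big)^\ell.$$

Adding (6) proves both claims. ∎

## B PROOF OF THEOREM 1

Suppose that, for some pool, an attack has average error at most $2/5$ on a fixed set $A$ of $b$ records. Fano's inequality and concavity give $\mathsf H(S\cap A\mid Y)\le b\,h(2/5)$. By (1),

$$\mathsf{MI}(S;Y)\ge b/50-\log(N+1).\tag{7}$$

Since $\Psi\ge\min\{n,d\}\ge n^{1/J}$, it suffices to achieve $b=\Omega_J(\Psi)$. Let $x_0\ge J$ be a large constant and $\delta$ a small one, both depending on $J$.

**Case $x>x_0$.** Put $b=\lfloor\delta\Psi\rfloor$, and let $\ell$ be the least integer with $d^\ell\ge\Psi/2$. Then $1\le\ell\le J$ and $b/d^\ell\le2\delta$. Also $m\ge x\ge\ell$, and $d\ge\ell$ for large $n$.

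Since $d^{\ell-1}<\Psi/2$, the term $j=\ell-1$ in the definition of $\Psi$ gives

$$\frac{kb}{nd}\le2\delta(1+x)^{1/\ell}.$$

Hence (3) yields $\Delta\le C_J(\delta+1/n+1/x_0)$, which we make at most $1/10$. The threshold attack then has average error at most $2/5$ on some realization of the sign pool.

**Case $x\le x_0$.** Put $b=\lfloor\min\{n,nd/(4k)\}\rfloor$. The term $j=0$ shows that $b=\Omega_J(\Psi)$. Choose $b$ active records such that any $d$ or fewer are linearly independent, and set the others to zero.

Let $P$ be the set of active indices drawn in row $t$. Take $P'\subseteq A$ with $|P'|<d$, and suppose $i\in P\setminus P'$. Some linear functional vanishes on the records of $P'$ but not on $u_i$. Because the $\lambda_{t,a}$ have a joint density, this functional is almost surely nonzero on $y_t$.

So, almost surely, every set of fewer than $d$ active records whose span contains $y_t$ includes $P$. Searching for the smallest such set returns $P$ if $|P|<d$, and nothing otherwise. The attack declares the returned records to be members. It has no false positives.

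A given active member is drawn in a row with probability $1-(1-1/n)^k\ge k/(2n)$. Condition on the position of its first draw. The expected number of other active draws is at most $kb/n\le d/4$. By Markov's inequality, there are at most $d-2$ of them with probability at least $1/2$.

Each row thus exposes this member with probability at least $k/(4n)$. Since $m\ge n/k$, some row does so with probability at least $1-e^{-1/4}>1/5$. Each record is a member with probability $1/2$, so the error is at most $2/5$ and (7) applies. ∎

## C PROOF OF THEOREM 4

**Lemma 1.** *Let $v_i\in\mathbb R^p$, $i\in V$, have norm at most $1/2$, and let $S$ be a uniform $s$-subset of $V$, $s\ge1$. Fix $r_1,\dots,r_m\in\{0,\dots,k\}$, and set*

$$O_t=\sum_{a=1}^{r_t}\lambda_{t,a}v_{i_{t,a}}+\sqrt2Z_t.$$

*The indices are uniform on $S$, the $\lambda_{t,a}$ have a common law on $[0,1]$, and the $Z_t$ are standard Gaussian, all independent given $S$. Then for every $j\ge0$,*

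$$\mathsf{MI}(S;O)\le\binom{p+j}{j}\log(9km)+\frac{9\sum_tr_t^2}{s|V|}\sum_{i\in V}\frac{(3\|v_i\|^2)^{j+1}}{(j+1)!}.$$

*Proof.* Define the sequence of symmetric tensors

$$\Phi(S)=\Big(\sqrt{3^\ell/\ell!}\ \cdot\frac1s\sum_{i\in S}v_i^{\otimes\ell}\Big)_{\ell\ge1}.$$

Its squared Hilbert norm is at most $e^{3/4}-1<4$.

*Comparing two subsets.* Let $\nu$ and $\nu'$ be the laws of one summand $\lambda v_i$ under subsets $S$ and $S'$. Let $\varphi$ be the standard Gaussian density, and put $e_z(y)=e^{\langle z,y\rangle-\|z\|^2/2}$. Then

$$f:=\frac{(\nu-\nu')*\varphi}{\varphi}=\int e_z\,(\nu-\nu')(dz).$$

If $\mu'$ is the mean of $\nu'$, Jensen's inequality gives $(\nu'*\varphi)(y)/\varphi(y)\ge e^{\langle\mu',y\rangle-1/8}$. By Cauchy–Schwarz and $\|\mu'\|\le1/2$,

$$\chi^2(\nu*\varphi\,\|\,\nu'*\varphi)\le e^{3/8}\|f\|_{L^4(\varphi)}^2.$$

The operator in (T3) maps $e_{\sqrt3z}$ to $e_z$, and $\mathbb E_\varphi[e_ze_{z'}]=e^{\langle z,z'\rangle}$. Therefore

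$$\|f\|_{L^4(\varphi)}^2\le\iint e^{3\langle z,z'\rangle}(\nu-\nu')(dz)(\nu-\nu')(dz')\le\|\Phi(S)-\Phi(S')\|^2.$$

The last step expands the exponential and uses $\mathbb E\lambda^\ell\le1$.

The Hessian of $-\log(\nu'*\varphi)$ equals $I$ minus the covariance of a tilt of $\nu'$. That tilt is supported in the ball of radius $1/2$, so the Hessian is $\succeq\frac34I$. By (T4), $\mathcal D_{KL}\le\chi^2$ and $\frac83e^{3/8}<4$,

$$\mathcal W_2(\nu*\varphi,\nu'*\varphi)\le2\|\Phi(S)-\Phi(S')\|.$$

Convolution does not increase $\mathcal W_2$. Replacing the summands one at a time gives

$$\mathcal W_2(\nu^{*r}*\varphi,\nu'^{*r}*\varphi)\le2r\|\Phi(S)-\Phi(S')\|.$$

Convexity of KL divergence along a coupling gives $\mathcal D_{KL}(P*\varphi\|Q*\varphi)\le\frac12\mathcal W_2^2(P,Q)$. Using the second unit of Gaussian variance and summing over rows, we obtain

$$\mathcal D_{KL}(\mathsf P_{O|S}\|\mathsf P_{O|S'})\le2\sum_tr_t^2\,\|\Phi(S)-\Phi(S')\|^2.\tag{8}$$

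*Conceding the low moments.* The components of $\Phi$ of order at most $j$ lie in a ball of radius $2$ in dimension $D_0=\binom{p+j}{j}-1$. Round them to a point $F$ of an $\eta$-net, where $\eta=1/(2k\sqrt m)$. A volume bound gives $\mathsf H(F)\le D_0\log(1+4/\eta)\le D_0\log(9km)$.

Let $S'$ be a conditionally independent copy of $S$ given $F$. Convexity gives

$$\mathsf{MI}(S;O)\le\mathsf H(F)+\mathbb E\,\mathcal D_{KL}(\mathsf P_{O|S}\|\mathsf P_{O|S'}).$$

Moreover,

$$\mathbb E\|\Phi(S)-\Phi(S')\|^2=2\,\mathbb E\operatorname{Var}(\Phi\mid F)\le2\eta^2+2\operatorname{Var}(\Phi_{>j}).$$

The variance of a sample mean without replacement is at most its variance with replacement. Thus

$$\operatorname{Var}(\Phi_{>j})\le\frac1{s|V|}\sum_{i\in V}\sum_{\ell>j}\frac{(3\|v_i\|^2)^\ell}{\ell!}\le\frac{e^{3/4}}{s|V|}\sum_{i\in V}\frac{(3\|v_i\|^2)^{j+1}}{(j+1)!}.$$

Substitute into (8). The lemma follows from $4mk^2\eta^2=1\le\log(9km)$ and $4e^{3/4}<9$. ∎

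For Theorem 4, multiply each row by $\sqrt2/\sigma$. Apply Lemma 1 with $V=[N]$, $s=n$, $r_t=k$, $\lambda=1$ and $v_i=\sqrt2u_i/(k\sigma)$. ∎

## D PROOF OF THEOREM 3

Let $\bar u_i=(u_i,1)\in\mathbb R^p$, where $p=d+1$. Each $y_t$ is a function of $\bar y_t=\sum_a\lambda_{t,a}\bar u_{i_{t,a}}$, so it suffices to bound $\mathsf{MI}(S;\bar Y)$. Set

$$L=\log(mN),\quad z=(1+x)^{1/(j+1)},\quad\gamma^2=\frac1{64L},\quad\zeta=\frac{k}{2^{12}NL},\quad\epsilon=\frac{\zeta}{4z}.$$

**Step 1: exceptional records.** Since $h(q)\le q\log(e/q)$,

$$\frac p\epsilon\,h(q)\le2^{14}L\,\frac{np}{k}\,z\log(e/q).\tag{9}$$

If $p/\epsilon>N/2$, then (4) follows from (9) and $\mathsf H(S)\le Nh(q)$. So assume $p/\epsilon\le N/2$. In particular, $p\le N$.

Apply (T1) to the $\bar u_i$, obtaining $\rho_i$ and $\Sigma$. The set $V_0=\{i:\rho_i\ne1\}$ has size at most $p/\epsilon$. On the range of $\Sigma$, define

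$$Q_i=\rho_i(\Sigma^+)^{1/2}\bar u_i\bar u_i^T(\Sigma^+)^{1/2}.$$

Then $\sum_iQ_i=I$ and $\|Q_i\|\le\epsilon$. For $i\notin V_0$, the vector $\bar u_i$ lies in that range. The vectors $v_i=\zeta^{-1/2}(\Sigma^+)^{1/2}\bar u_i$ satisfy

$$\|v_i\|^2\le\frac1{4z},\qquad\sum_{i\notin V_0}\|v_i\|^2\le\frac p\zeta.\tag{10}$$

**Step 2: two groups.** Assign each $i\notin V_0$ to $V_1$ or $V_2$ by an independent fair coin. For each fixed assignment, the chain rule and conditioning give

$$\mathsf H(S\mid\bar Y)\ge\sum_{a=1,2}\mathsf H(S\cap V_a\mid\bar Y,S\setminus V_a).$$

Write $V=V_1$ and $\mathcal I=\mathsf{MI}(S\cap V;\bar Y\mid V,S\setminus V)$. Apply (1), average over assignments, and use the symmetry between the groups:

$$\mathsf{MI}(S;\bar Y)\le|V_0|h(q)+2\log(N+1)+2\mathcal I.\tag{11}$$

**Step 3: a Gaussian component in the weights.** Let $\lambda^\circ$ be uniform on $[1/4,3/4]$, and let $g$ be an independent standard Gaussian. The density $f$ of $\lambda^\circ+\gamma g$ is at most $2$. Its mass outside $[0,1]$ is $\eta\le2e^{-1/(32\gamma^2)}=2(mN)^{-2}$.

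Define a new weight by a fair coin. On heads it is $\lambda^\circ+\gamma g$. On tails it has density proportional to $1-f/2$ on $[0,1]$. Its density on $[0,1]$ is

$$\frac f2+\frac{1-f/2}{1+\eta}\le1,$$

so its total variation distance from the uniform law is $\eta/2$.

Use the new weights for all draws outside $V$, and call the resulting release $\bar Y'$. We can couple it to equal $\bar Y$ except with probability $mk(mN)^{-2}\le1/N$. Revealing whether the coupling failed costs at most $\log2$. On failure, the remaining information is at most $N\log2$. Hence

$$\mathcal I\le\mathsf{MI}(S\cap V;\bar Y'\mid V,S\setminus V)+2.$$

Let $\Omega$ consist of:

- the sets $V$ and $S\setminus V$;
- the positions of the draws that fall in $V$;
- for every other draw, its index, its coin and the non-Gaussian part of its weight.

The size $s=|S\cap V|$ is determined by $S\setminus V$. So $\Omega$ is independent of $S\cap V$ given $(V,S\setminus V)$, and

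$$\mathcal I\le\mathsf{MI}(S\cap V;\bar Y'\mid\Omega)+2.\tag{12}$$

Given $\Omega$, the set $S\cap V$ is a uniform $s$-subset of $V$. The $r_t$ draws of row $t$ that fall in $V$ are independent and uniform on it.

Call a draw *smooth* if it falls outside $V$ and its coin is heads. Apart from a known vector, row $t$ is the weighted sum of its draws in $V$ plus an independent Gaussian. That Gaussian has covariance $\gamma^2\sum_{\text{smooth}}\bar u_i\bar u_i^T$.

**Step 4: the Gaussian is large enough.** Apply (T2) three times, each time conditional on the preceding success.

1. Over the choice of $S$, $\sum_{i\in S}Q_i\succeq(q/2)I$, except with probability $pe^{-q/(8\epsilon)}$.
2. Each index lies outside $V$ independently with probability at least $1/2$. Hence $\sum_{i\in S\setminus V}Q_i\succeq(q/8)I$, except with probability $pe^{-q/(32\epsilon)}$.
3. In each row, $\sum_{\text{smooth}}Q_i$ then has mean $\succeq\frac{k}{16N}I$. It is $\succeq\frac{k}{32N}I$, except with probability $pe^{-k/(128N\epsilon)}$.

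We have $q\ge k/N$ and $k/(N\epsilon)\ge2^{14}L$. So the last matrix inequality holds in all rows except with probability $3mNe^{-128L}\le1/N$. This event is determined by $\Omega$, and its complement contributes at most $\log2$ to (12).

On this event, since $\rho_i\le1$, each row's Gaussian has covariance $\succeq\frac{\gamma^2k}{32N}\Sigma=2\zeta\Sigma$. The row can therefore be simulated from the observation $O_t$ of Lemma 1. Multiply $O_t$ by $(\zeta\Sigma)^{1/2}$, then add a known vector and an independent Gaussian.

By data processing, Lemma 1 and (10),

$$\mathcal I\le3+\binom{p+j}{j}\log(9km)+\frac{27p}{\zeta z^j}\ \mathbb E\Big[\frac{\sum_tr_t^2}{s|V|};\,s\ge1\Big].\tag{13}$$

When $s=0$ there is no information to bound.

**Step 5: averaging.** Given $V$ and $s\ge1$, the count $r_t$ is binomial with parameters $k$ and $s/n$. Thus $\mathbb E[r_t^2\mid V,s]/s\le k^2s/n^2+k/n$. Also $\mathbb E[s\mid V]=q|V|$.

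The size $|V|$ is binomial with at least $N/2$ trials and success probability $1/2$. Hence

$$\mathbb E\big[1/|V|;\,V\ne\emptyset\big]\le2\,\mathbb E\frac1{|V|+1}\le\frac8N.$$

The expectation in (13) is therefore at most $9mk^2/(nN)=9qx$. Since $x\le z^{j+1}$, the last term of (13) is at most

$$243\,\frac{qpz}{\zeta}=O\Big(L\,\frac{np}{k}\,z\Big).$$

Combining this with (9), (11) and $p\le2d$ proves (4). ∎

## E PROOF OF THEOREM 5

We may assume $\Delta\le1$. For each $d\times d$ matrix $R$, let $G(R)$ be the vector $(G_I)$ of Appendix A computed from $YWR$. Say that $R$ *accepts* $u$ if

$$\Big(\sum_Iu_IG_I(R)\Big)^2>\frac{\|G(R)\|^2}{5\sqrt\Delta}.\tag{14}$$

The adversary chooses an $R$ accepting the largest number of active records, and outputs their index set $\hat S$.

**The true key accepts most members.** Let $R=W^{-1}$. For a fresh sign vector $u$, orthogonality gives $\mathbb E\|G\|^2=D^2\,\mathbb E\,T(u)^2\le D^2\Delta$. So $\|G\|^2\le D^2\sqrt\Delta$ except with probability $\sqrt\Delta$. On that event, every vector with $T\ge1/2$ is accepted. The number $E_1$ of active members rejected by $W^{-1}$ therefore satisfies

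$$\mathbb EE_1\le b(4\Delta+\sqrt\Delta).$$

**No key accepts many non-members.** Given $S$ and $YW$, the active non-members are independent uniform sign vectors. By orthogonality and Markov's inequality, a fixed $R$ accepts each with probability at most $5\sqrt\Delta$.

Condition (14) is a polynomial inequality of degree at most $2\ell$ in the $d^2$ entries of $R$. Let $E_2$ be the largest number of active non-members accepted by any $R$. By (T5),

$$\mathbb EE_2\le5b\sqrt\Delta+C_\ell\,d\sqrt b.$$

**Conclusion.** We have $|\hat S|\ge|S\cap A|-E_1$ and $|\hat S\setminus S|\le E_2$. So $\hat S$ makes at most $E_1+2E_2$ errors, which gives the stated rate.

For the first consequence, use the case $x>x_0$ of Appendix B. Choose $\delta$ and $x_0$ to make $\sqrt\Delta$ small, and then choose $C_J$ to make $d/\sqrt b$ small. The error falls below $2/5$, and (7) applies to $YW$. For the second consequence, take $b=2n$ and note that $d/\sqrt n\to0$ when $\alpha>2$. ∎

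## F PROOF OF PROPOSITION 1

The row average estimates each coordinate mean with mean squared error at most $1/m$.

For higher orders, subtract $y_1$ from the other rows. Given $y_1$, these are independent mixtures of the records $u_i-y_1$, and this shift leaves cumulants of order $\ell\ge2$ unchanged. When $\sigma=0$, identity (5) holds for any $K>0$ and for tuples with repeated coordinates. Take $K=k$. Then $F_I$ is conditionally unbiased for $k^{1-\ell/2}\kappa_I$.

Given its weights, each centered coordinate of a row is sub-Gaussian with variance proxy $\sum_aw_a^2\le\Gamma/k$. Every fixed moment of a coordinate of $\sqrt k(y_t-y_1)$ is therefore bounded, and Hölder's inequality gives $\mathbb EF_I^2\le C_j$. Averaging over $\lfloor(m-1)/\ell\rfloor$ groups and rescaling estimates $\kappa_I$ with mean squared error at most $C_jk^{\ell-2}/m$.

The true cumulants lie in a bounded interval depending only on $j$, and we clip the estimates to it. Each moment of degree at most $j$ is a fixed polynomial in boundedly many of these cumulants, hence Lipschitz on that range. The claim follows. ∎
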